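\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Cone}{Cone}

\title[Collisions of critical points]{Collisions of critical points in homotopies for polynomial programs}
\author{Claude}
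\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how often paths collide or diverge when the critical points of a polynomial program are computed by homotopy continuation. Consider a polynomial objective with a weighted logarithmic barrier on a smooth irreducible closed subvariety of a torus, of dimension $k\geq 1$, with $D>0$ critical points for generic weights. With no genericity assumption on the objective or the variety, we prove that the weights having fewer than $D$ nondegenerate critical points form a hypersurface of degree at most $3k^2D$. It follows that a straight line homotopy between complex Gaussian weights needs on average at most $51k$ steps per path, where a step covers half the radius of convergence. The proof rests on an identity for the Hodge spectra of clusters of critical values. The same identity shows that the spectrum of an isolated hypersurface singularity in $n$ variables has variance at most $\frac{n}{12}\cdot\frac{\theta-1}{\theta+1}$, where $\theta$ is its {\L}ojasiewicz exponent. This proves the weak form of Hertling's variance conjecture in all dimensions.
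\end{abstract}

\maketitle

\section{Introduction}

A polynomial program in standard form is a problem
\begin{equation}\tag{Opt}\label{eq:opt}
\min_{x\in\R^n}\ f_0(x)\quad\text{subject to}\quad f_1(x)=\cdots=f_m(x)=0,\quad x\geq 0,
\end{equation}
where the $f_j$ are polynomials. Barrier methods drop the inequalities and replace the objective by
\begin{equation}\label{eq:barrier}
f_0(x)-\sum_{i=1}^n u_i\log x_i .
\end{equation}
With $L=f_0-\sum_j\lambda_jf_j$, the resulting Lagrange system is
\begin{equation}\label{eq:lagrange}
x_i\frac{\partial L}{\partial x_i}=u_i\quad(1\leq i\leq n),\qquad f_1=\cdots=f_m=0 .
\end{equation}
At $u=0$ these are the Karush--Kuhn--Tucker equations of \eqref{eq:opt}, and each of their isolated solutions is a limit of solutions for generic $u$. We assume that the constraints define a smooth irreducible variety $X\subset(\C^*)^n$ of dimension $k\geq1$. We write $D$ for the number of critical points of \eqref{eq:barrier} on $X$ when $u\in\C^n$ is generic, and we assume $D>0$. If $f_0=0$, then $D$ is the \emph{maximum likelihood degree} of $X$, which equals $(-1)^k\chi(X)$ \cite{FK,Huh}.

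Homotopy continuation finds the critical points by following them as the parameters move. A homotopy is called optimal if it has one path for each solution. Lindberg, Monin and Rose \cite{LMR} constructed optimal polyhedral homotopies \cite{HS} for a linear objective on a generic hypersurface, using root counts related to those in \cite{NR,LMR2}. The number of paths is only one factor in the cost of a homotopy. The other is the number of steps along each path, and this is governed by the complex parameters at which paths collide or diverge. Average bounds on the number of steps are known when the equations are random \cite{BP}. In applications, however, the equations are fixed and usually far from generic.

For \eqref{eq:barrier}, the bad parameters form the set $\Delta$ of all $u$ with fewer than $D$ nondegenerate critical points. In likelihood geometry this is essentially the \emph{data discriminant} of Rodriguez and Tang \cite{RT}. The components along which critical points diverge were studied in \cite{SV}. The components along which they collide form the \emph{logarithmic discriminant}. Its degree was computed for generic hyperplane arrangements in \cite{KKT}, and a version for sparse polynomials was studied in \cite{GST}. For arbitrary $X$, elimination theory bounds $\deg\Delta$ by a B\'ezout-type number, which can be exponentially larger than $D$.

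Our first result, Theorem~\ref{thm:degree}, is that under the assumptions above
\[
\deg\Delta\leq 3k^2D .
\]
The bound does not involve $n$ or the degrees and coefficients of the $f_j$. Theorem~\ref{thm:steps} deduces that a straight line homotopy between complex Gaussian weights needs on average $O(k)$ steps of analytic continuation per path. The degree bound fails if $X$ is allowed to be singular, or if the logarithms in \eqref{eq:barrier} are replaced by linear terms.

Our second result concerns the end of a homotopy, where $\mu$ paths meet at an isolated critical point of a function of $n$ variables. Such a point has spectral numbers $\alpha_1\leq\cdots\leq\alpha_\mu$ in $(0,n)$, symmetric about $n/2$ \cite{Ste}. Hertling \cite{Her} conjectured that
\begin{equation}\label{eq:hertling}
\frac1\mu\sum_{i=1}^\mu\Big(\alpha_i-\frac n2\Big)^2\leq\frac{\alpha_\mu-\alpha_1}{12}.
\end{equation}
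This is known for quasihomogeneous singularities \cite{Her,Dim} and for plane curves \cite{Bre}. The weak form of the conjecture says that the left side is less than $n/12$. It is the second moment case of the weak conjecture of Br\'elivet and Hertling \cite{BH}. A formula for the difference between the variance and $n/12$ in terms of a resolution appears in \cite{GSV}. Theorem~\ref{thm:variance} proves the weak form for every isolated critical point, with a bound that is attained in the homogeneous case. We know of no earlier proof in arbitrary dimension. We do not prove \eqref{eq:hertling} itself.

Both results come from Proposition~\ref{prop:identity}, which sums the second moments of the spectra of all clusters of critical values in a one-parameter family. Several earlier ideas lie behind it. Libgober and Wood \cite{LW} expressed the variance of Hodge numbers through the Chern numbers $c_k$ and $c_1c_{k-1}$. The link between variance, Hessians and tau functions appears in \cite{CV,DZ,Her}. For families of curves, Korotkin and Zograf \cite{KZ} related colliding zeros of a differential to the Hodge class. Riemann--Roch formulas for Griffiths line bundles of degenerating families are given in \cite{EFM,Mor}.

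We proceed as follows. Section~\ref{sec:spectra} reviews the Hodge theory we need. Section~\ref{sec:clusters} proves the identity for clusters. We bound the degree of $\Delta$ in Section~\ref{sec:degree} and count tracking steps in Section~\ref{sec:tracking}. Section~\ref{sec:local} treats degenerate critical points.

\section{Spectra and nearby cycles}\label{sec:spectra}

We work with bounded complexes of mixed Hodge modules \cite{Sai}. All of them have geometric origin, so their local monodromies are quasi-unipotent. Numerical invariants of a complex are alternating sums over its ordinary cohomology sheaves. They are additive, so on a dense open set we may compute with polarizable variations of Hodge structure.

Let $S$ be smooth and projective, let $Z=\sum Z_i$ be a simple normal crossing divisor, and let $H$ be such a variation on $S\setminus Z$. Let $E$ be its Deligne extension with residue eigenvalues in $(0,1]$. We use the following standard facts.

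\begin{enumerate}
\item[(H1)] The Hodge filtration extends to $E$ with locally free graded pieces $E^p$, and \cite[\S3]{Sai}
\[
\sum_i(-1)^i\dim\gr_F^pH^i_c(S\setminus Z,H)=\sum_i(-1)^i\chi\big(\Omega^i_S(\log Z)\otimes E^{p-i}\big).
\]
\item[(H2)] The Hodge bundles of the nearby cycles of $H$ along $Z_i$ are the graded pieces of $E^p|_{Z_i}$ for the parabolic filtration \cite{Sch,Sai}. Thus $Z_i$ carries $\operatorname{rank}H$ pairs $(p,\beta)$, each consisting of a Hodge level and a residue eigenvalue. The parabolic class
\[
c_1^{\rm par}(E^p)=c_1(E^p)+\sum_i\Big(\sum_{(p,\beta)\text{ on }Z_i}\beta\Big)Z_i,
\]
with $p$ fixed in the inner sum, commutes with pullback \cite{IS}.
\item[(H3)] By \cite[Appendix B]{EV},
\[
c_1(E)=-\sum_i\tr(\Res_i)Z_i,\qquad 2\ch_2(E)=\sum_{i,j}\tr(\Res_i\Res_j)Z_iZ_j .
\]
\item[(H4)] Nearby cycles commute with proper direct images \cite{Sai}.
\end{enumerate}

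For a complex $M$ on a curve, we use its generic part to define
\[
G(M)=2\sum_p p\,\deg c_1^{\rm par}(E^p).
\]
This is twice the parabolic degree of the Griffiths line bundle. A finite cover multiplies it by the degree of the cover. By (H3) the parabolic degrees add up to zero, so $G$ vanishes on a variation with a single Hodge level. It also vanishes on a variation defined on all of $\C^*$, since such a variation becomes constant on a finite cover.

Now let $M$ be a complex on $\C$. Let $\Psi_xM$ be its nearby cycles at $x\in\C\cup\{\infty\}$, and put
\[
\Phi_xM=\Cone(M_x\to\Psi_xM),\qquad \Phi_\infty M=\Cone\big(R\Gamma(\C,M)\to\Psi_\infty M\big).
\]
We take all monodromies along counterclockwise circles in $\C$. A class of Hodge level $p$ and eigenvalue $\zeta$ has the \emph{spectral number} $\alpha\in[p,p+1)$ with $e^{2\pi i\alpha}=\zeta$. So a pair $(p,\beta)$ gives $\alpha=p+1-\beta$ at a finite point, and $\alpha\equiv\beta \bmod \Z$ at infinity. For a fixed center $c\in\R$, define
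\[
Q(\Phi)=\sum_{\alpha\text{ in }\Phi}(\alpha-c)^2,\qquad b_x(M)=\sum_{(p,\beta)\text{ at }x}\beta(1-\beta).
\]
For an isolated critical point in $r$ variables, the vanishing cycles lie in degree $r-1$ and their spectral numbers form the usual spectrum. A nondegenerate critical point has the single spectral number $r/2$.

The next lemma is the second moment of a familiar computation of Hodge numbers on the line; compare \cite{DS}.

\begin{lemma}\label{lem:line}
For every center $c$,
\[
Q(\Phi_\infty M)+b_\infty(M)=G(M)+\sum_{x\in\C}\big(Q(\Phi_xM)+b_x(M)\big).
\]
\end{lemma}

\begin{proof}
This is clear if $M$ is supported at a point. By additivity we may assume that $M$ is the extension by zero of a variation on the complement of a finite set. Put $q(\alpha)=(\alpha-c)^2$. Multiply (H1) by $-q(p)$, sum over $p$ and apply Riemann--Roch on $\P^1$. This gives
\begin{align*}
-Q(R\Gamma_c(\C,M))=G(M)&+\sum_{x\in\C}\ \sum_{(p,\beta)\text{ at }x}\big(\beta q(p)+(1-\beta)q(p+1)\big)\\
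&-\sum_{(p,\beta)\text{ at }\infty}\big((1-\beta)q(p)+\beta q(p+1)\big).
\end{align*}
The two kinds of summand equal $q(p+1-\beta)+\beta(1-\beta)$ and $q(p+\beta)+\beta(1-\beta)$, respectively. If $\Psi_{\infty,1}$ is the unipotent part of $\Psi_\infty M$, then
\[
[R\Gamma(\C,M)]=[R\Gamma_c(\C,M)]+[\Psi_{\infty,1}]-[\Psi_{\infty,1}(-1)].
\]
Hence $Q(\Phi_\infty M)=\sum_{(p,\beta)\text{ at }\infty}q(p+\beta)-Q(R\Gamma_c(\C,M))$, and the lemma follows.
\end{proof}

The following example shows how spectra enter a homotopy. It is not used in the proofs.

\begin{example}
The function $f=x^5+x^2y^2+y^5$ has Milnor number $11$ at the origin. Its spectrum consists of $\frac12,1,\frac32$ and two copies of $\frac7{10},\frac9{10},\frac{11}{10},\frac{13}{10}$, so $\sum(\alpha_i-1)^2=\frac9{10}$. Deform $f$ to $f-t(u_1x+u_2y)$ with $u$ generic. Solving the tropical critical equations gives three groups of paths tending to the origin:
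\[
\begin{array}{c|c|c|c}
(\ord x,\ord y)&\text{paths}&\text{order of the value}&\ord\det\Hess\\ \hline
(1/4,1/2)&4&5/4&5/4\\
(1/2,1/4)&4&5/4&5/4\\
(1/3,1/3)&3&4/3&4/3
\end{array}
\]
All eleven critical values stay together down to the scale $t^{5/4}$. Three of them stay together down to $t^{4/3}$. These three are governed by $x^2y^2-u_1x-u_2y$, whose spectrum at infinity is $\frac12,1,\frac32$. The orders of the Hessians add up to
\[
14=12\Big(\frac9{10}\cdot\frac54+\frac12\cdot\Big(\frac43-\frac54\Big)\Big).
\]
Thus each cluster contributes its second moment times the range of scales over which it exists.
\end{example}

\section{Clusters of critical values}\label{sec:clusters}

Let $\cX$ be smooth of pure dimension $r+1\geq2$, and let $W$ be $\C^2$ or $(\C^*)^2$. We call a morphism $\pi=(z,g):\cX\to W$ \emph{admissible} if
\begin{enumerate}
\item it extends to a proper map $\overline{\cX}\to W$, where $\overline{\cX}$ is smooth, $\overline{\cX}\setminus\cX$ has simple normal crossings, and the extension is a submersion on every boundary stratum;
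\item its critical locus $C$ is a curve, $z$ is nonconstant on each component of $C$, and $g$ has only nondegenerate critical points on a general fiber of $z$.
\end{enumerate}
We regard $z$ as the homotopy parameter and $g$ as the objective. Put $K=R\pi_!\Q$ and $N=Rz_!\Q$. If $W$ is the torus, extend $K$ by zero across $g=0$. By (1), all vanishing cycles of $K$ on $W$ come from $C$. In this section the center is $c=r/2$.

Choose a smooth projective curve $T$ and a finite map $z:T\to\P^1$, of degree $e_0$, over which the critical values of $g$ become rational functions. Let $s_1,\dots,s_\nu$ be the distinct ones, and pull $K$ back to $T$. We write $y$ both for a point of $T$ and for a local parameter there. A \emph{ball} at $y$ is a set
\[
\B=a(y)+y^\rho\,\C[[y]],
\]
where $a$ is a Laurent polynomial and $\rho=\rho_\B\in\Z$. It has the coordinate $\xi=(g-a(y))/y^\rho$. Its \emph{children} are the balls $a(y)+xy^\rho+y^{\rho+1}\C[[y]]$ for $x\in\C$.

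Let $M_\B$ be the nearby cycles of $K$ along $y=0$ in the coordinates $(y,\xi)$. This is a complex on the $\xi$-line. It is singular only at the children containing some $s_j$ or, in the torus case, containing $0$. Define
\[
\Phi_\B=\Phi_\infty M_\B,\quad Q_\B=Q(\Phi_\B),\quad b_\B=b_\infty(M_\B),\quad V_\B=(-1)^{r-1}Q_\B .
\]

\begin{lemma}\label{lem:balls}
For every ball, with $\B'$ running over its children,
\begin{equation}\label{eq:recursion}
Q_\B+b_\B=G(M_\B)+\sum_{\B'}(Q_{\B'}+b_{\B'}).
\end{equation}
Suppose that $W=\C^2$ or $0\notin\B$. Then $\Phi_\B$ is concentrated in degree $r-1$, so $V_\B\geq0$. If one child $\B'$ contains all the $s_j$ lying in $\B$, then $V_\B=V_{\B'}$. If $\B$ contains at most one $s_j$, then $V_\B=0$.
\end{lemma}

\begin{proof}
Let $\B'$ be the child at $x$, and blow up the point $(y,\xi)=(0,x)$. The exceptional curve is the completed coordinate line of $\B'$, and its point at infinity is a node of the fiber. By (H2), both $\Psi_xM_\B$ and $\Psi_\infty M_{\B'}$ are computed from the fiber of the Deligne extension at this node. So they have the same spectral numbers.

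By (H4), the stalk $(M_\B)_x$ is the cohomology of the nearby cycles on the exceptional curve. Restriction to the affine part gives a morphism $(M_\B)_x\to R\Gamma(\C,M_{\B'})$. It is an isomorphism, because both sides compute the cohomology of $K$, for small $y\neq0$, on a disc containing exactly the singular values that belong to $\B'$. Hence $Q(\Phi_xM_\B)=Q_{\B'}$ and $b_x(M_\B)=b_{\B'}$. Now \eqref{eq:recursion} is Lemma~\ref{lem:line}.

Topologically, $\Phi_\B$ is the cone of the restriction from such a disc for $\B$ to a point of its boundary. It is therefore an iterated extension of the vanishing cycles at the singular values in the disc. Under our assumption these come from nondegenerate critical points, and they lie in degree $r-1$.

If one child contains all the $s_j$ in $\B$, then $M_\B$ has at most one singular point. Thus $G(M_\B)=0$ and $b_\B=b_{\B'}$, so $V_\B=V_{\B'}$. If $s_j$ is the only critical value in $\B$, the vanishing cycles at that point are the limit of those along $s_j$. All their spectral numbers are $r/2$, so $V_\B=0$. If $\B$ contains no $s_j$, then $\Phi_\B=0$.
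\end{proof}

Suppose that $y$ lies over $z_0$, that $\B\subset g_0+y\C[[y]]$, and that $(z_0,g_0)\in W$. By excision, $\Phi_\B$ with its monodromy is a direct sum of local groups, one for each point of $C$ over $(z_0,g_0)$. An eigenvalue $e^{2\pi i\alpha}$ of a local group adds at least $\operatorname{dist}(\alpha-r/2,\Z)^2$ to $V_\B$. The \emph{contribution} of $x\in C$ is the sum of these lower bounds for its local groups, over all such $y$ and $\B$, divided by $e_0$. The contributions of different points therefore add up to a lower bound for $\frac1{e_0}\sum V_\B$.

\begin{lemma}\label{lem:collision}
Let $x\in C$, with $dz\neq0$ and $dg=\tau_0\,dz$ at $x$. Suppose that the section $dg-\tau\,dz$ of $T^*\cX$ over $\cX\times\C$ vanishes transversally at $(x,\tau_0)$. If $dz|_C$ has a zero of order $\mu-1$ at $x$, then the contribution of $x$ is at least $(\mu-1)/12$.
\end{lemma}

\begin{proof}
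Assume $\mu\geq2$, and let $\mathsf H$ be the Hessian of $g-\tau_0z$ at $x$. The map $(v,\dot\tau)\mapsto\mathsf Hv-\dot\tau\,dz$ is surjective. A nonzero vector $(v,\dot\tau)$ in its kernel is tangent to $C$, so $dz(v)=0$. If $\dot\tau=0$, then $\mathsf Hv=0$ and the whole image annihilates $v\neq0$, which is impossible. So $\tau-\tau_0$ is a local parameter on $C$, and $dz$ lies in the image of $\mathsf H$. It follows that $\mathsf H$ is invertible, and its restriction to $\ker dz$ has corank at most one.

The curve $C$ is the relative critical scheme of $g$, and $z-z(x)$ has order $\mu$ on it. Hence $g$ has a singularity of type $A_\mu$ on the fiber through $x$. Write $z-z(x)=s^\mu$ on $C$. From $dg=\tau\,dz$ we get
\[
g=g(x)+\tau_0s^\mu+\gamma s^{\mu+1}+\cdots,\qquad\gamma\neq0 .
\]
Any two of the $\mu$ critical values thus differ in order $(\mu+1)/\mu$ with respect to $z-z(x)$. Summing over the points $y$ above $z(x)$, there are $e_0(\mu+1)/\mu$ balls with $\rho>0$ containing all of them. For each of these balls the local group carries the monodromy of $A_\mu$. It gives the lower bound
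\[
\sum_{j=1}^\mu\Big(\frac j{\mu+1}-\frac12\Big)^2=\frac{\mu(\mu-1)}{12(\mu+1)} .
\]
Multiplying by $(\mu+1)/\mu$ proves the lemma.
\end{proof}

We can now state the identity on which the rest of the paper depends.

\begin{proposition}\label{prop:identity}
Let $\pi$ be admissible.
\begin{enumerate}
\item[(a)] Suppose that $W=(\C^*)^2$ and that $b_\B=0$ for every ball containing $0$. Then
\[
(-1)^rG(N)=\frac1{e_0}\sum_{y\in T}\ \sum_{0\notin\B}V_\B .
\]
\item[(b)] Suppose that $W=\C^2$ and that $G$ vanishes on $N$ and on the nearby cycles of $K$ along $g=\infty$. For each $y$ choose a ball $\B_y=y^{\rho_y}\C[[y]]$ containing all the $s_j$, with $\rho_y\leq0$ and $\rho_y=0$ for almost all $y$. Then
\[
\sum_{y\in T}\Big(\rho_yV_{\B_y}+\sum_{\B\subsetneq\B_y}V_\B\Big)=0 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Regard the $s_j$ as sections of $T\times\P^1$. Add the section $s_\infty=\infty$ and, in (a), the section $s_0=0$. Blow up points of these sections until they are pairwise disjoint. We obtain a semistable family $\varpi:S\to T$ whose fiber components $Z_\B$ are indexed by balls. In (b), we blow up further so that $s_\infty$ meets $Z_{\B_y}$.

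Let $Z$ be the union of the sections and of the fibers over a finite set $\Sigma\subset T$. Take $\Sigma$ so large that it contains the points with reducible fiber and the points over $z=0,\infty$, and that $K$ has locally constant cohomology on $S\setminus Z$. Let $H$ be the resulting virtual variation. Put
\[
\omega=\omega_{S/T},\qquad\omega'=\omega+\sum_{\text{sections}}s,\qquad\lambda=2\sum_pp\,c_1^{\rm par}(E^p).
\]
Adjunction gives $\omega\cdot s=-s^2$ and $\omega'\cdot s=0$ for each section. By (H2),
\begin{equation}\label{eq:restrict}
\lambda\cdot Z_\B=G(M_\B),\qquad\lambda\cdot s=G(\Psi_sK),
\end{equation}
where $\Psi_sK$ denotes the nearby cycles along $s$. The self-intersection terms on the left account for the shift of residues caused by trivializing the normal bundle.

Write $b_s$ and $b_o$ for $\sum\beta(1-\beta)$ along a small loop around the section $s$ and along the vanishing loop of a node $o$. We claim that
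\begin{equation}\label{eq:surface}
G(R\varpi_!H)=-\lambda\cdot\omega'+\sum_sb_s\,s^2+\sum_ob_o .
\end{equation}
To prove this, pull back by a cover of $T$ of degree $e$ that is totally ramified over $\Sigma$, and resolve minimally. Each node is replaced by a chain of $e-1$ curves of self-intersection $-2$, on which $\omega$ and $\omega'$ have degree zero. We work on the new surface with the same notation, and let $e\to\infty$.

Set $\mathcal G^p=R\varpi_*E^p-R\varpi_*(E^{p-1}\otimes\omega')$ in the Grothendieck group of the base. The bundle $\Omega^1_S(\log Z)$ is an extension of $\omega'$ by $\varpi^*\omega_T(\Sigma)$. So the number in (H1) is
\[
\chi(\mathcal G^p)-\chi\big(\mathcal G^{p-1}\otimes\omega_T(\Sigma)\big).
\]
By the Leray spectral sequence and (H1) on the base, the same formula holds with $\mathcal G^p$ replaced by the extended Hodge bundles of $R\varpi_!H$. The ranks agree by (H1) on a fiber, so the degrees agree by induction on $p$. Degrees and parabolic degrees differ by $O(1)$, since $|\Sigma|$ does not grow. Hence $2\sum p\deg\mathcal G^p$ is $e$ times the left side of \eqref{eq:surface}, up to $O(1)$.

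The fibers have genus zero, so Grothendieck--Riemann--Roch reads $\deg R\varpi_*\mathcal E=\ch_2(\mathcal E)-\frac12c_1(\mathcal E)\cdot\omega$. Using $\omega'\cdot(\omega'-\omega)=0$, we find
\[
2\sum_pp\deg\mathcal G^p=-2\sum_p(p+1)\,c_1(E^p)\cdot\omega'+c_1(E)\cdot\omega-2\ch_2(E).
\]
The class $\omega'$ has degree zero on all but a bounded number of components of $Z$. So the first term is $-\lambda\cdot\omega'+O(1)$. By (H3), the sections contribute $\sum_sb_s\,s^2$ to the other two terms, and everything else outside the chains contributes $O(1)$.

On the chain over a node $o$, a joint eigenvector of the monodromy has residues $\beta_0,\dots,\beta_e\in(0,1]$. They form an arithmetic progression modulo $\Z$, whose difference $\beta\in[0,1)$ is an exponent of the vanishing loop. By (H3), this eigenvector contributes $\sum_i(\beta_{i+1}-\beta_i)^2+O(1)$ to $-2\ch_2(E)$. Each difference $\delta=\beta_{i+1}-\beta_i$ is $\beta$ or $\beta-1$, so
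\[
\delta^2=(2\beta-1)\delta+\beta(1-\beta).
\]
The differences add up to $O(1)$, and therefore the chain contributes $e\,b_o+O(1)$. The numbers $\lambda\cdot\omega'$ and $s^2$ are multiplied by $e$ under the base change. Dividing by $e$ proves \eqref{eq:surface}.

We return to $S$. Generically the class of $N$ is that of $R\varpi_!H+\sum_{j=1}^\nu s_j^*K$. The vanishing cycles along $s_j$ have a single Hodge level, so $G(s_j^*K)=\lambda\cdot s_j$ by \eqref{eq:restrict}.

Next we compute $\omega'$ from a rational section. In (a) we use $dg/g$, whose divisor is $\sum_{j=1}^\nu s_j+\sum A_\B Z_\B$. Here $A_\B=0$ if $0\in\B$, and otherwise $A_\B$ exceeds the value at the parent of $\B$ by one. In (b) we use $dg$, whose divisor is $\sum_{j=1}^\nu s_j-s_\infty+\sum A_\B Z_\B$ with $A_\B=\rho_\B$.

Since $\omega'\cdot s=0$, the number $-s_j^2$ is the sum of $A_\B$ over the components met by $s_j$. In (b) we also have $s_\infty^2=\sum\rho_y$ and $\lambda\cdot s_\infty=0$. In (a), $b$ vanishes at $s_0$, at $s_\infty$ and at the nodes between them. So in both cases
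\[
\sum_sb_s\,s^2+\sum_ob_o=\sum_{Z_\B}A_\B\Big(b_\B-\sum_{\B'}b_{\B'}\Big).
\]
Substituting into \eqref{eq:surface}, and using \eqref{eq:restrict} and \eqref{eq:recursion}, gives
\[
e_0G(N)=-\sum_{Z_\B}A_\B\Big(Q_\B-\sum_{\B'}Q_{\B'}\Big).
\]
A child occurring here with nonzero coefficient either indexes a component of $S$ or has $Q_{\B'}=0$ by Lemma~\ref{lem:balls}. Summation by parts now gives (a) and (b).
\end{proof}

\section{Degree of the discriminant}\label{sec:degree}

Throughout this section, $X\subset(\C^*)^n$ is a smooth irreducible closed subvariety of dimension $k\geq1$, and $D>0$. We begin with $f_0=0$. For a line $\ell\subset\P^{n-1}$, let $C\subset X\times\ell$ be the set of pairs $(x,u)$ such that $\sum u_i\,d\log x_i$ vanishes on $T_xX$. If $\ell$ is general, Bertini's theorem shows that $C$ is a curve cut out transversally, with no component contracted by the projection to $\ell$.

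\begin{proposition}\label{prop:ml}
If $f_0=0$ and $\ell$ is general, then $2D-\chi(C)\leq3k^2D$.
\end{proposition}

\begin{proof}
If $k=1$, then $C\cong X$ and equality holds. Let $k\geq2$. The number $\chi(C)$ is constant on a Zariski open set of lines, so we may assume that $\ell$ is spanned by general integer vectors $a,a'$. Put
\[
z=x^a,\quad g=x^{a'},\quad\sigma=d\log z,\quad\sigma'=d\log g .
\]
The form $\sigma$ has $D$ zeros on $X$, all nondegenerate. At each of them we may assume that the inverse Hessian of $\log z$ is nonzero on $(\sigma',\sigma')$. Then $C$ is identified with the critical locus of $\pi=(z,g):X\to(\C^*)^2$. At these $D$ points, $\sigma'|_C\neq0$ and $\sigma|_C$ has a simple zero. Every component of $C$ contains one of them, so the second condition for admissibility holds.

\emph{Behavior at infinity.} Fix, before choosing $a$ and $a'$, a smooth compactification $\overline X$ with simple normal crossing boundary $\sum B_j$. Let $v_j\in\Z^n$ be the vector of orders of $x_1,\dots,x_n$ along $B_j$. If the divisors $B_j$ with $j\in J$ meet, no nontrivial nonnegative combination of the $v_j$, $j\in J$, is zero. Otherwise an arc with these contact orders would converge in the torus, and hence in $X$. We may assume that $a\cdot v_j\neq0$ for all $j$, and that $(a,a')$ has maximal rank on the span of each such set $\{v_j\}_{j\in J}$.

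Blow up boundary strata until $z$ and $g$ are morphisms to $\P^1$. The logarithmic cotangent bundle of the result is the pullback of that of $\overline X$. At a boundary point where $z$ and $g$ are units, $(a,a')$ kills a nonzero vector in the corresponding span, so it has rank two there. Hence $\sigma$ and $\sigma'$ are independent in the logarithmic cotangent space. As they are holomorphic at this point, they are independent on its stratum. Thus $\pi$ is admissible. In the same way, $z$ is a submersion on the boundary strata lying over $\C^*$.

The logarithmic form $\sigma$ has no zero on the boundary of $\overline X$. So the ratio $\sigma'/\sigma$ on $C$ is finite at each puncture of $C$. The orders of $z$ and $g$ at a puncture are not both zero, because $C$ is proper over $(\C^*)^2$. It follows that $\sigma|_C$ has a simple pole at every puncture. Therefore
\begin{equation}\label{eq:euler}
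-\chi(C)=D+\kappa,
\end{equation}
where $\kappa$ counts, with multiplicity, the zeros of $\sigma|_C$ at which $\sigma\neq0$ on $X$.

\emph{A reduction.} The monodromy of $K$ around balls containing $0$ has only finitely many eigenvalues, and they are roots of unity. Replace $X$ by the \'etale cover obtained by adjoining a suitable root of $g$, and replace $g$ by that root. This multiplies $D$ and $\kappa$ by the same number and preserves the local properties above. The cover need not be connected, which does no harm. Now Proposition~\ref{prop:identity}(a) applies, with $r=k-1$.

\emph{The lower bound.} By Lemma~\ref{lem:collision}, the zeros counted by $\kappa$ contribute at least $\kappa/12$. Near one of the $D$ critical points of $z$ there are coordinates with
\[
g-g_0=\xi_1,\qquad z-z_0=h(\xi_1)+\xi_2^2+\cdots+\xi_k^2,\qquad\ord h=2 .
\]
The two critical values differ in order $1/2$, so $e_0/2$ balls with $\rho>0$ contain both. The local group of such a ball has rank two. It is the relative cohomology of a pair of spheres $(S^{k-1},S^{k-2})$. The monodromy is trivial on the first sphere and is the square of a sign on the second, so both eigenvalues are $1$. If $k$ is even, then $r/2\notin\Z$ and the point contributes at least $1/4$. Hence
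\begin{equation}\label{eq:lower}
(-1)^{k-1}G(N)\geq\frac\kappa{12}+\begin{cases}D/4&k\text{ even},\\0&k\text{ odd}.\end{cases}
\end{equation}

\emph{The upper bound.} Let $X_q$ be the cover obtained by adjoining $z^{1/q}$. Up to homotopy, it arises from a fiber bundle over a circle, with fiber independent of $q$, by attaching $qD$ cells of dimension $k$. By Poincar\'e duality, $\dim H_c^k(X_q)\leq qD+O(1)$, and the other groups $H^i_c(X_q)$ have bounded dimension. All Hodge levels lie between $0$ and $k$.

Apply Lemma~\ref{lem:line}, now with center $k/2$, to the pullback of $N$ by the $q$-th power map, extended by zero to $\C$. The terms at $0$ and the nearby cycle terms at $\infty$ stay bounded. Each critical point of $z$ has spectral number $k/2$. So it adds nothing to $Q$, while it adds $1/4$ to $(-1)^{k-1}b$ if $k$ is odd and nothing if $k$ is even. Dividing by $q$ and letting $q\to\infty$ gives
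\[
(-1)^{k-1}G(N)+\begin{cases}0&k\text{ even}\\D/4&k\text{ odd}\end{cases}\ \leq\ \frac{k^2}4D .
\]
With \eqref{eq:lower} this says that $\kappa+3D\leq3k^2D$. The proposition follows from \eqref{eq:euler}.
\end{proof}

To allow an objective, we approximate $f_0$ by $\varepsilon^{-1}\log(1+\varepsilon f_0)$. The next lemma shows that this creates no extra critical points.

\begin{lemma}\label{lem:confluence}
Suppose that $f_0$ is nonconstant on $X$. Embed $X_\varepsilon=X\setminus\{1+\varepsilon f_0=0\}$ in $(\C^*)^{n+1}$ by $(1+\varepsilon f_0,x)$. For all but finitely many $\varepsilon$, its maximum likelihood degree is $D$.
\end{lemma}

\begin{proof}
Choose $\overline X$, with boundary $B=\sum B_j$, so that $f_0$ is a morphism to $\P^1$. Let $P$ be its pole divisor, so $P^2=0$, and put $\mathcal E=\Omega^1(\log B)$. For general $u$, the differential of \eqref{eq:barrier} is a section of $\mathcal E(P)$ with only simple zeros on $X$. It has no zero on $P$, because $d\log f_0$ has nonzero residues there. It has no zero on the rest of $B$, because $u\cdot v_j\neq0$. Hence
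\[
D=c_k(\mathcal E(P))=c_k(\mathcal E)+c_{k-1}(\mathcal E)\cdot P .
\]
A general fiber $P'$ of $f_0$ is smooth and transversal to $B$. The same residue argument shows that the maximum likelihood degree of $X\setminus P'$ is $c_k(\Omega^1(\log(B+P')))$. This bundle has total Chern class $c(\mathcal E)(1+P)$, so the two numbers agree.
\end{proof}

\begin{theorem}\label{thm:degree}
Let $X\subset(\C^*)^n$ be a smooth irreducible closed subvariety of dimension $k\geq1$, and let $f_0$ be any polynomial. Suppose that \eqref{eq:barrier} has $D>0$ critical points on $X$ for generic $u$. Then the set $\Delta$ of $u\in\C^n$ with fewer than $D$ nondegenerate critical points is a hypersurface, and $\deg\Delta\leq3k^2D$.
\end{theorem}

\begin{proof}
The pairs $(x,u)$ with $x$ critical for $u$ form an affine bundle $\cY$ over $X$, of total dimension $n$. The nondegenerate pairs form the locus $\cY^\circ$ where $\cY\to\C^n$ is \'etale. This is the complement of a divisor in a smooth affine variety, so it is affine. By Zariski's main theorem, $\cY^\circ$ is open in the normalization of $\C^n$ in $\C(\cY)$. Its complement there has pure codimension one, and $\Delta$ is the image of this complement under a finite map. So $\Delta$ is a hypersurface.

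Let $u(t)$ parametrize a very general affine line. Its preimage $C\subset\cY$ is a smooth curve. Let $\overline C$ be the smooth completion, and let $e_p$ be the ramification index of $t$ at $p\in\overline C$. Put $m_p=e_p-1$ if $x(p)$ lies in the torus, and $m_p=e_p$ otherwise. Over each point of $\Delta$ on the line there is a point with $m_p>0$. It therefore suffices to prove that
\begin{equation}\label{eq:weighted}
\sum_{t(p)\neq\infty}m_p\leq3k^2D .
\end{equation}
If $f_0$ is constant on $X$, the Riemann--Hurwitz formula identifies the sum of all the $m_p$ with the number bounded in Proposition~\ref{prop:ml}. This gives \eqref{eq:weighted}.

In general, let $w$ be a general linear combination of the functions $d\log x_i/dt$ on $\overline C$. It has a pole of order exactly $m_p$ at each $p$ with $t(p)\neq\infty$, and no pole over $t=\infty$. For a general constant $w_0$, the left side of \eqref{eq:weighted} is then the degree of the rational function
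\[
R(t)=\prod_{j=1}^D\big(w_0-w_j(t)\big),
\]
where the $w_j$ are the branches of $w$.

Define $R_\varepsilon$ with the same constants from the critical points of
\[
\varepsilon^{-1}\log(1+\varepsilon f_0)-\sum_iu_i(t)\log x_i,
\]
where $\varepsilon$ runs through a sequence tending to zero that was fixed before the line. This is a general pencil of likelihood functions on $X_\varepsilon$. By Lemma~\ref{lem:confluence} and the case already proved, $R_\varepsilon$ is a product of $D$ factors and has degree at most $3k^2D$. On a small disc of parameters outside $\Delta$, the implicit function theorem shows that $R_\varepsilon\to R$ uniformly. A limit of rational functions of degree at most $3k^2D$ satisfies the same bound. This proves \eqref{eq:weighted}.
\end{proof}

The bound is attained when $k=1$. For $f_0=0$ and the complement of $D+1$ points in $\C$, the set $\Delta$ consists of a logarithmic discriminant of degree $2D-2$ and of $D+2$ hyperplanes \cite[\S5]{KKT}. We do not know whether the factor $k^2$ is needed for large $k$.

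\begin{example}
Smoothness cannot be dropped. Take $N\geq3$ pairwise independent vectors $v_j\in\Z^2$ with sum zero. The map $u\mapsto\prod_j(v_j\cdot u)^{v_j}$ parametrizes a curve in $(\C^*)^2$ and sends a general $u$ to its only critical point \cite{Kap}. Here $k=D=1$, but the critical point leaves the torus along $N$ lines.
\end{example}

\begin{example}
The logarithms cannot be replaced by linear terms. The function
\[
x_1x_2+\tfrac13x_3^3-x_1^dx_3-u_1x_1-u_2x_2-u_3x_3
\]
has two critical points on $\C^3$ for generic $u$. They satisfy $x_1=u_2$ and $x_3^2=u_3+u_2^d$, so they collide along a hypersurface of degree $d$.
\end{example}

\section{Path tracking}\label{sec:tracking}

We homogenize \eqref{eq:barrier} to $u_0f_0-\sum u_i\log x_i$ and consider the straight line homotopy
\[
(u_0,\dots,u_n)=(1-t)U+tU',\qquad 0\leq t\leq1 .
\]
The vectors $U$ and $U'$ span a line $\ell\subset\P^n$. We scale the Fubini--Study metric so that $\ell$ is a round sphere of radius one. The homotopy traces an arc of a circle on this sphere, of length at most $2\pi$.

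At a point $p$ of a solution path, let $R(p)\leq\pi$ be the radius of the largest open cap around the current parameter on which the path continues as a holomorphic map to $X$. A \emph{step} advances by the length $R(p)/2$, or to the end of the arc. In the stereographic coordinate centered at the current parameter, the Taylor series of $\log x$ converges at the next parameter with ratio at most $1/2$.

\begin{theorem}\label{thm:steps}
Let $X$ and $f_0$ be as in Theorem~\ref{thm:degree}, and let $U,U'\in\C^{n+1}$ be independent standard complex Gaussian vectors. The expected total number of steps on the $D$ paths is at most $51kD$.
\end{theorem}

\begin{proof}
Almost surely $\ell$ is very general and the arc avoids $\Delta$ and $\{u_0=0\}$. Condition on $\ell$, and let $\overline C\to\ell$ be the cover from the proof of Theorem~\ref{thm:degree}. Let $\mathcal S\subset\overline C$ be the set of points with $m_p>0$. At these points $e_p\leq2m_p$, and the indices over $u_0=0$ add up to $D$. So \eqref{eq:weighted} gives
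\[
\sum_{p\in\mathcal S}e_p\leq AD,\qquad A=6k^2+1 .
\]
Give $\overline C$ the pulled back metric, which has area $4\pi D$. If $R(p)<\delta\leq\pi$, then $p$ is reached from some $p'\in\mathcal S$ by a lifted geodesic of length less than $\delta$ that meets $\mathcal S$ only at $p'$. Each direction on $\ell$ has $e_{p'}$ lifts at $p'$. Hence the set $\{R<\delta\}$ has area at most $\pi\delta^2AD$. The mean value of $1/R$ on $\overline C$ is therefore at most
\[
\int_0^\infty\min\Big(1,\frac A{4s^2}\Big)\,ds=\sqrt A .
\]
Given $\ell$, the distribution of the arc is invariant under rotations. So the expected sum over all paths of $\int ds/R$ is at most $2\pi\sqrt A\,D$.

The function $R$ is $1$-Lipschitz along a path, so every step except the last adds at least $1/3$ to this integral. The expected number of steps is thus at most $(1+6\pi\sqrt{6k^2+1})D$, which is at most $51kD$.
\end{proof}

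Theorem~\ref{thm:steps} counts steps of analytic continuation. It does not bound the working precision or the cost of estimating $R(p)$. These depend on the conditioning of \eqref{eq:lagrange}.

\section{Degenerate critical points}\label{sec:local}

Let $f:(\C^n,0)\to(\C,0)$ have an isolated critical point. Its \emph{{\L}ojasiewicz exponent} $\theta\geq1$ is the least number for which $\|\nabla f(x)\|\geq c\|x\|^\theta$ near the origin, for some $c>0$. We study $f$ through the homotopy that perturbs it by a generic linear objective.

\begin{theorem}\label{thm:variance}
Let $f:(\C^n,0)\to(\C,0)$ be holomorphic with an isolated critical point, with spectral numbers $\alpha_1,\dots,\alpha_\mu\in(0,n)$ and {\L}ojasiewicz exponent $\theta$. Then
\[
\frac1\mu\sum_{i=1}^\mu\Big(\alpha_i-\frac n2\Big)^2\leq\frac n{12}\cdot\frac{\theta-1}{\theta+1}<\frac n{12}.
\]
The first inequality is an equality if $f$ is homogeneous.
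\end{theorem}

\begin{proof}
Write $V(f)=\sum(\alpha_i-n/2)^2$. A homogeneous form $P_d$ of degree $d$ with an isolated critical point has $\theta=d-1$. Its spectrum consists of the numbers $(j_1+\cdots+j_n)/d$ with $1\leq j_i\leq d-1$. Hence
\begin{equation}\label{eq:homogeneous}
V(P_d)=(d-1)^n\,\frac{n(d-2)}{12d},
\end{equation}
which gives the last assertion.

By finite determinacy, we may replace $f$ by a polynomial $P$ obtained from its $(\mu+1)$-jet by adding generic terms of degrees $\mu+2$ and $d=\mu+3$. These terms generate the $1$-jets at every nonzero point. So the other critical points of $P$ are nondegenerate and have nonzero values. Also, the leading form $P_d$ has an isolated critical point.

For generic $u\in\C^n$, consider
\[
\pi:\C^n\times\C\to\C^2,\qquad\pi(x,t)=\big(t,\ P(x)-t\,u\cdot x\big).
\]
The closures of its fibers in $\P^n$ are smooth at infinity and transversal to the hyperplane there. So $\pi$ is admissible, with $z=t$ and $r=n$. The complex $N$ is constant. The critical values stay bounded for bounded $t$, so the nearby cycles along $g=\infty$ are variations on the whole $t$-line. Thus Proposition~\ref{prop:identity}(b) applies. We take $T$ so that $t^{1/(d-1)}$ is defined on it, and we take $\rho_y=0$ over finite $t$.

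Let $h(t)$ be the product of $\det\Hess P$ over the $(d-1)^n$ solutions of $\nabla P=tu$. This is a polynomial, because $\nabla P$ is proper. As $t\to\infty$, the solutions divided by $t^{1/(d-1)}$ tend to the critical points of $P_d-u\cdot x$, which are nondegenerate. Hence
\[
\deg h=n(d-2)(d-1)^{n-1}.
\]
We now estimate the terms of Proposition~\ref{prop:identity}(b), divided by $e_0$, in three groups.

\emph{Over $t=0$.} The family is smooth, so the unit ball has $M_\B=RP_!\Q$. Its vanishing cycles at $0$ are those of $f$. By the proof of Lemma~\ref{lem:balls}, the child containing $0$ has $V_\B=V(f)$. The $\mu$ paths $x_i(t)$ ending at the origin satisfy $\|x_i(t)\|=O(|t|^{1/\theta})$. Their critical values have derivative $-u\cdot x_i(t)$, so they vanish to order at least $1+1/\theta$. By Lemma~\ref{lem:balls}, $V_\B=V(f)$ for every ball $y^\rho\C[[y]]$ with $\rho>0$ containing these $\mu$ values. The terms over $t=0$ therefore add up to at least $(1+1/\theta)V(f)$.

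\emph{Over finite $t\neq0$.} By Bertini's theorem, the curve $\nabla P=tu$ is cut out transversally there. On this curve $dt$ and $\det\Hess P$ vanish to the same order. By Lemma~\ref{lem:collision}, these terms add up to at least $(\deg h-\ord_0h)/12$.

\emph{Over $t=\infty$.} We take $\B_y=t^{d/(d-1)}\C[[y]]$. After rescaling $x$ by $t^{1/(d-1)}$, the family extends smoothly to $y=0$ with the same leading form. So $M_{\B_y}=R(P_d-u\cdot x)_!\Q$. The same complex belongs to the ball $t^{d/(d-1)}\C[[y]]$ over $t=0$ in the family $P_d-t\,u\cdot x$. The first case, applied to that family, shows that $V_{\B_y}=V(P_d)$. All smaller balls have $V_\B\geq0$. By \eqref{eq:homogeneous}, the terms over $t=\infty$ add up to at least
\[
-\frac d{d-1}V(P_d)=-\frac{\deg h}{12}.
\]

The three groups add up to zero, so
\begin{equation}\label{eq:hessian}
12\Big(1+\frac1\theta\Big)V(f)\leq\ord_0h .
\end{equation}
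It remains to bound the right side. The vector $u$ lies outside the tangent cone at $0$ of the branch locus of $\nabla P$. So for small $t\neq0$, each $x_i$ is a holomorphic function of $u$ on a neighborhood that does not depend on $t$. Cauchy's estimate gives $\|\partial x_i/\partial u\|=O(|t|^{1/\theta})$. Differentiating $\nabla P(x_i)=tu$ gives
\[
\Hess P(x_i)\cdot\frac{\partial x_i}{\partial u}=t\cdot\mathrm{Id}.
\]
Taking determinants, we get $\ord\det\Hess P(x_i)\leq n(1-1/\theta)$. The other paths end at nondegenerate points, so $\ord_0h\leq\mu n(1-1/\theta)$. Together with \eqref{eq:hessian}, this proves the theorem.
\end{proof}

The bound can be written as $(n-\frac{2n}{\theta+1})/12$. Thus Theorem~\ref{thm:variance} is Hertling's inequality \eqref{eq:hertling} with the smallest spectral number $\alpha_1$ replaced by $n/(\theta+1)$.

\section{Conclusion}

We related collisions of critical points along a homotopy to the spectra of clusters of critical values. For a barrier problem on a smooth irreducible closed subvariety of a torus, this bounds the degree of the discriminant by $3k^2$ times the number of paths. It also gives an average of $O(k)$ continuation steps per path for Gaussian weights. At an isolated critical point, it bounds the variance of the spectrum by $n/12$.

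Two questions remain open. The first is whether $k^2$ can be replaced by $O(k)$ in Theorem~\ref{thm:degree}. The second is Hertling's inequality \eqref{eq:hertling} itself. Our proof of Theorem~\ref{thm:variance} discards all clusters at the origin except the largest, and lower bounds for the discarded terms would sharpen it.

\begin{thebibliography}{99}

\bibitem{BP} C.~Beltr\'an and L.~M. Pardo. Fast linear homotopy to find approximate zeros of polynomial systems. \emph{Found. Comput. Math.}, 11:95--129, 2011.

\bibitem{Bre} T.~Br\'elivet. The Hertling conjecture in dimension 2. Preprint, 2004.

\bibitem{BH} T.~Br\'elivet and C.~Hertling. Bernoulli moments of spectral numbers and Hodge numbers. \emph{J. Singul.}, 20:205--231, 2020.

\bibitem{CV} S.~Cecotti and C.~Vafa. Ising model and $N=2$ supersymmetric theories. \emph{Comm. Math. Phys.}, 157:139--178, 1993.

\bibitem{DS} M.~Dettweiler and C.~Sabbah. Hodge theory of the middle convolution. \emph{Publ. Res. Inst. Math. Sci.}, 49:761--800, 2013.

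\bibitem{Dim} A.~Dimca. Monodromy and Hodge theory of regular functions. In \emph{New developments in singularity theory}, pages 257--278. Kluwer, 2001.

\bibitem{DZ} B.~Dubrovin and Y.~Zhang. Bihamiltonian hierarchies in 2D topological field theory at one-loop approximation. \emph{Comm. Math. Phys.}, 198:311--361, 1998.

\bibitem{EFM} D.~Eriksson, G.~Freixas i Montplet, and C.~Mourougane. BCOV invariants of Calabi--Yau manifolds and degenerations of Hodge structures. arXiv:1809.05452.

\bibitem{EV} H.~Esnault and E.~Viehweg. Logarithmic de Rham complexes and vanishing theorems. \emph{Invent. Math.}, 86:161--194, 1986.

\bibitem{FK} J.~Franecki and M.~Kapranov. The Gauss map and a noncompact Riemann--Roch formula for constructible sheaves on semiabelian varieties. \emph{Duke Math. J.}, 104:171--180, 2000.

\bibitem{GSV} The geometry of spectral variance. arXiv:2612.15244, 2026.

\bibitem{GST} M.~Goertz, B.~Sturmfels, and S.~Telen. The logarithmic $A$-discriminant. arXiv:2610.29204, 2026.

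\bibitem{Her} C.~Hertling. Variance of the spectral numbers. arXiv:math/0007187, 2000.

\bibitem{HS} B.~Huber and B.~Sturmfels. A polyhedral method for solving sparse polynomial systems. \emph{Math. Comp.}, 64:1541--1555, 1995.

\bibitem{Huh} J.~Huh. The maximum likelihood degree of a very affine variety. \emph{Compos. Math.}, 149:1245--1266, 2013.

\bibitem{IS} J.~Iyer and C.~Simpson. A relation between the parabolic Chern characters of the de Rham bundles. \emph{Math. Ann.}, 338:347--383, 2007.

\bibitem{Kap} M.~Kapranov. A characterization of $A$-discriminantal hypersurfaces in terms of the logarithmic Gauss map. \emph{Math. Ann.}, 290:277--285, 1991.

\bibitem{KKT} L.~Kayser, A.~Kretschmer, and S.~Telen. Logarithmic discriminants of hyperplane arrangements. arXiv:2410.11675.

\bibitem{KZ} D.~Korotkin and P.~Zograf. Tau function and moduli of differentials. \emph{Math. Res. Lett.}, 18:447--458, 2011.

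\bibitem{LW} A.~Libgober and J.~Wood. Uniqueness of the complex structure on K\"ahler manifolds of certain homotopy types. \emph{J. Differential Geom.}, 32:139--154, 1990.

\bibitem{LMR} J.~Lindberg, L.~Monin, and K.~Rose. A polyhedral homotopy algorithm for computing critical points of polynomial programs. arXiv:2302.04117.

\bibitem{LMR2} J.~Lindberg, L.~Monin, and K.~Rose. The algebraic degree of sparse polynomial optimization. arXiv:2308.07765.

\bibitem{Mor} T.~Mordant. Griffiths heights and pencils of hypersurfaces. arXiv:2212.11019.

\bibitem{NR} J.~Nie and K.~Ranestad. Algebraic degree of polynomial optimization. \emph{SIAM J. Optim.}, 20:485--502, 2009.

\bibitem{RT} J.~I. Rodriguez and X.~Tang. Data-discriminants of likelihood equations. arXiv:1501.00334.

\bibitem{Sai} M.~Saito. Mixed Hodge modules. \emph{Publ. Res. Inst. Math. Sci.}, 26:221--333, 1990.

\bibitem{SV} A.-L. Sattelberger and R.~van der Veer. Maximum likelihood estimation from a tropical and a Bernstein--Sato perspective. arXiv:2101.03570.

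\bibitem{Sch} W.~Schmid. Variation of Hodge structure: the singularities of the period mapping. \emph{Invent. Math.}, 22:211--319, 1973.

\bibitem{Ste} J.~H.~M. Steenbrink. Mixed Hodge structure on the vanishing cohomology. In \emph{Real and complex singularities (Oslo, 1976)}, pages 525--563. Sijthoff and Noordhoff, 1977.

\end{thebibliography}

\end{document}
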